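# Finding Optimal Parent Sets with Small Caches

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact structure discovery in Bayesian networks relies on an oracle that returns the best parents for a variable from any set of candidates. Tabulating the oracle takes one word per parent set, and the pruned caches used instead can take exponential time to search. We show that, for every decomposable score, a constant number of *bits* per parent set supports lookups in polynomial time. If a lookup may evaluate $K\ge2$ node scores, then $O((\log K)/K)$ bits per parent set suffice, which is optimal up to the logarithm. For BDeu, the oracles of all $n$ variables together contain $\log_2 n+O(1)$ bits per subset of the variables in the worst case.

**Keywords:** Bayesian networks, structure learning, P-cache, subset queries, succinct data structures

## 1 Introduction

The OptOrd algorithm of Singh and Moore (2005) has two parts: a dynamic program on the subset lattice, and an oracle for best parent sets, implemented by P-caches. The oracle can be the expensive part. On their 22-variable data set the P-caches fill over a gigabyte, while the lattice holds about four million numbers. Pruning carries no guarantee of a small cache, and a single lookup can take exponential time.

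We ask how small a P-cache can be, for the worst scores, if it must still be searchable. Table 1 summarizes the answer. Here $M=2^{n-1}$ is the number of parent sets of a variable, and $m$ of them score higher than all of their proper subsets.

**Table 1:** Worst-case cost of the oracle for one variable.

| Cache | Size | Scores evaluated per lookup | Other lookup time |
|---|---|---|---|
| Full table | $O(M)$ words | 0 | $O(1)$ |
| Sorted list | $O(m)$ words | 0 | $O(m)$ |
| P-cache | at least $m$ words | 0 | exponential in $n$ |
| Corollary 1, $K\approx M/m$ | $O(m)$ words | 0 | $n^2K^{O(\log\log K)}$ |
| Theorem 2 | $O(M)$ bits | 0 | $n^{O(1)}$ |
| Theorem 3 | $O(M(\log K)/K)$ bits | $K$ | $(nK)^{O(\log\log nK)}$ |
| Any cache (theorem 4) | $\Omega(M/(K+1))$ bits | $K$ | unrestricted |

For example, if pruning leaves a $1/\mathrm{poly}(n)$ fraction of the parent sets, the survivors can be kept in linear space and searched in $n^{O(\log\log n)}$ time. None of the results assumes an indegree bound.

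## 2 Problem Description

Let $V$ be a set of $n\ge2$ variables with a decomposable score, and fix $x\in V$. A *state* is one of the $M$ subsets of $V-\{x\}$. It is named by its characteristic vector. Rank the states from $1$ (worst) to $M$ (best) by $\mathrm{NodeScore}(x|\cdot)$, breaking ties in favour of the smaller set and then by name. Define

$$\mathrm{Best}(A)=\text{the highest ranked subset of }A,\qquad g(A)=\text{the rank of }\mathrm{Best}(A).$$

A *lookup* receives $A$ and returns $\mathrm{Best}(A)$. We use three immediate properties:

- If $B\subseteq A$ then $g(B)\le g(A)$.
- If $g(A)=g(B)$ then $\mathrm{Best}(A)=\mathrm{Best}(B)$.
- If $\mathrm{Best}(A)\subseteq C\subseteq A$ then $\mathrm{Best}(C)=\mathrm{Best}(A)$.

A state $P$ is *undominated* if $\mathrm{Best}(P)=P$. Every answer is undominated, and a P-cache stores every undominated state.

A cache has *width* $K$ if, given $A$ and without evaluating any score, it lists at most $K$ subsets of $A$, one of which is $\mathrm{Best}(A)$. Scoring the listed sets completes the lookup. A cache of width 1 needs no scores at all.

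Time is measured on a RAM with $\Theta(n)$-bit words. Static hash tables have linear size and constant worst-case access time (Fredman et al., 1984). We write $\log$ for $\log_2$.

## 3 Anchored Caches

Suppose the answers are stored for only a few states, called *anchors*. What do they tell us about the other states? An anchor $Z$ bounds $g$ from above on the subsets of $Z$, and from below on its supersets. We use these bounds to prune the *edges* of the lattice.

Call a pair $(B,A)$ *tight* if $B\subseteq A$ and $\mathrm{Best}(B)=\mathrm{Best}(A)$. A lookup would like to follow tight pairs down from $A$. We will discard all but a few pairs at each state, in such a way that discarding a tight pair reveals an anchor with the right answer. Composing the surviving pairs doubles their reach, and we then prune again.

### 3.1 Terminology

Consider a bipartite graph between linearly ordered *queries* and $\mu$ *elements*, and an integer $k\ge1$. Scan the queries in order. Make a query an anchor if at least $k$ of its neighbours are not adjacent to an earlier anchor.

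For an element $e$, let $\mathrm{first}(e)$ be the earliest anchor adjacent to $e$. If there is none, put $\mathrm{first}(e)=\infty$, which is later than every query. The *shortlist* of a query consists of its $k$ neighbours with the latest values of $\mathrm{first}$, with ties broken by name. A query with fewer than $k$ neighbours shortlists them all.

**Lemma 1.** *There are at most $\mu/k$ anchors. If a neighbour $e$ of a query $A$ is not on the shortlist of $A$, then $\mathrm{first}(e)$ is an anchor no later than $A$.*

*Proof.* Each anchor covers at least $k$ new elements, which gives the count. The second claim is immediate if $A$ is an anchor. Otherwise fewer than $k$ neighbours of $A$ were uncovered when $A$ was scanned. These are exactly the neighbours whose value of $\mathrm{first}$ is later than $A$, so they are all on the shortlist. □

### 3.2 Constructing the Cache

Fix an integer $K\ge4$. Let $J=\lceil\log\log(K+1)\rceil$ and $K_j=2^{J-j}K$. Begin with

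$$G_0=\{(B,A): B\subseteq A,\ |A-B|\le1\}.$$

For $j=0,\dots,J$, view $G_j$ as a bipartite graph between lower ends $B$ and upper ends $A$. Apply the scan of section 3.1 twice, with $k=K_j$.

1. The queries are the upper ends, ordered by increasing $g$ and then by name. This gives each $A$ a shortlist of lower neighbours, and each $B$ a value $\mathrm{first}^\uparrow(B)$.
2. The queries are the lower ends, in the reverse order. This gives each $B$ a shortlist of upper neighbours, and each $A$ a value $\mathrm{first}^\downarrow(A)$.

Let $H_j$ consist of the pairs in $G_j$ whose ends shortlist each other, and put

$$G_{j+1}=\{(B,A): (B,C)\in H_j\text{ and }(C,A)\in H_j\text{ for some }C\}.$$

All degrees are at most $K_j$ in $H_j$, and at most $K_j^2$ in $G_{j+1}$. Every pair $(B,A)$ in these graphs has $B\subseteq A$.

The graphs are not stored. The cache is a single hash table with one entry for each anchor $Z$ of each scan. The entry is keyed by $Z$ and the scan, and it holds $\mathrm{Best}(Z)$ and $g(Z)$. The entries determine the order of the anchors in each scan.

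### 3.3 Searching the Cache

Algorithm 1 recovers the lower neighbours of a state in $H_j$. Its subroutine $\mathrm{Below}(j,A)$ lists the lower neighbours of $A$ in $G_j$. For $j=0$ it does so directly. For $j>0$ it returns the union of $\mathrm{Down}(j-1,C)$ over all $C\in\mathrm{Down}(j-1,A)$. The procedures Up and Above are the mirror images of Down and Below.

**Algorithm 1:** Down($j,A$) — List the states $B$ with $(B,A)\in H_j$

```
foreach B ∈ Below(j, A) do
    find first↑(B) by probing the cache at each state of Above(j, B)
out ← ∅
foreach B on the shortlist of A do
    foreach A' ∈ Above(j, B) do
        find first↓(A') by probing the cache at each state of Below(j, A')
    if A is on the shortlist of B then add B to out
return out
```

**Lemma 2.** *Let $(B,A)$ be tight, with $|A-B|\le2^j$. Then either $\mathrm{Down}(j,A)$ returns $B$, or during the call an entry is read whose stored answer is $\mathrm{Best}(A)$.*

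*Proof.* We use induction on $j$. Suppose no such entry is read, in the call itself or in any recursive call.

We first show that $(B,A)\in G_j$. This is clear for $j=0$. For $j>0$, choose $C$ with $B\subseteq C\subseteq A$ such that $|A-C|$ and $|C-B|$ are at most $2^{j-1}$. All three states have the same answer. By induction $\mathrm{Down}(j-1,A)$ returns $C$. Hence $\mathrm{Down}(j-1,C)$ is called, and by induction it returns $B$.

Suppose $B$ is not on the shortlist of $A$. By lemma 1, $Z=\mathrm{first}^\uparrow(B)$ is an anchor with $g(Z)\le g(A)$. Since $B\subseteq Z$, we also have $g(Z)\ge g(B)=g(A)$. So $\mathrm{Best}(Z)=\mathrm{Best}(A)$. The first loop reads this entry, a contradiction.

Thus $B$ is shortlisted, and the second loop finds $Z'=\mathrm{first}^\downarrow(A)$. Suppose $A$ is not on the shortlist of $B$. By lemma 1, $Z'$ is an anchor with $g(Z')\ge g(B)=g(A)$. Since $Z'\subseteq A$, equality holds, and we have the same contradiction. Therefore $B$ is returned. □

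To answer a lookup for $A$, run $\mathrm{Down}(J,A)$. List the states it returns. Among the stored answers read during the call that are subsets of $A$, also list the highest ranked, if there is one.

### 3.4 Complexity

**Theorem 1.** *For every score and every $K\ge4$, the anchored cache has width $K+1$ and at most $4M/K$ entries of $O(n)$ bits. It produces its list in time $n^2K^{O(\log\log K)}$.*

*Proof.* By lemma 1 there are at most $\sum_j 2M/K_j\le4M/K$ entries. The call $\mathrm{Down}(J,A)$ returns at most $K_J=K$ subsets of $A$.

If $|A-\mathrm{Best}(A)|\le2^J$, then lemma 2 with $B=\mathrm{Best}(A)$ shows that $\mathrm{Best}(A)$ is listed. Otherwise choose $Y\subseteq A-\mathrm{Best}(A)$ of size $2^J$. The pair $(A-Y',A)$ is tight for each of the $2^{2^J}>K$ subsets $Y'\subseteq Y$. The states $A-Y'$ cannot all be returned, so by lemma 2 an entry holding $\mathrm{Best}(A)$ is read. Again $\mathrm{Best}(A)$ is listed.

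Every $K_j$ is $K^{O(1)}$. A call at level 0 computes at most $K_0+1$ shortlists, each in $O(n^2)$ time. A call at a higher level makes $K^{O(1)}$ calls to the level below and does $K^{O(1)}$ other work. There are $J+1=O(\log\log K)$ levels. □

**Corollary 1.** *If $m$ states are undominated and $K=\max(4,\lceil M/m\rceil)$, then $O(m)$ words support lookups in time $n^2K^{O(\log\log K)}$, with no score evaluations.*

*Proof.* Keep the undominated states and their ranks in a second hash table. Return the highest ranked listed state that appears in it. □

For large $K$ the early levels can be skipped. Put $s=\log(K+1)$ and $\ell=\log(4n/s)$, and suppose $\ell\le s\le n$. Start at level $j_0=\lfloor\log(s/\ell)\rfloor$, letting $G_{j_0}$ contain all pairs $B\subseteq A$ with $|A-B|\le2^{j_0}$. Its degrees are at most $(en\ell/s)^{s/\ell}\le4^s$, and only $O(\log\ell)$ levels remain. Hence, for fixed $0<\sigma<1$, a cache of $O(2^{(1-\sigma)n})$ words produces its list in time $2^{O(\sigma\log\log(4/\sigma))n}$.

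## 4 Compact Caches

An anchor of section 3 costs $\Theta(n)$ bits. Computing shortlists, however, only requires comparisons between anchors that are close together in a graph of small degree. Such comparisons can be stored much more cheaply.

A *maximum instance* is a bipartite graph between queries, which are distinct states, and linearly ordered elements with $O(n)$-bit names. Each query $A$ has at least one neighbour, and $\mathrm{top}(A)$ is its highest neighbour. An algorithm may request the neighbour list of any vertex, sorted by name. It cannot see the order on the elements.

**Lemma 3.** *Consider a maximum instance with at most $M$ elements and degrees at most $\Delta$, where $n\le\Delta\le4^n$. Let $1\le K\le\min(\Delta,2^{n/2})$. There is a table of $O(M\log(2K)/K)$ bits from which, for any query $A$, one can list at most $K$ neighbours of $A$ that include $\mathrm{top}(A)$. This takes $\Delta^{O(1)}$ neighbour lists and $\Delta^{O(1)}$ further time.*

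*Proof.* See appendix B. □

**Theorem 2.** *For every score there is a cache of $O(M)$ bits that returns $\mathrm{Best}(A)$ in time $n^{O(1)}$, with no score evaluations.*

*Proof.* Store one bit per state to say whether it is undominated. Form the maximum instance that joins each nonempty $A$ to the states $A-\{y\}$, $y\in A$, with the elements ordered by $g$ and then by name. Apply lemma 3 with $\Delta=n$ and $K=1$.

If $A$ is dominated then some $A-\{y\}$ contains $\mathrm{Best}(A)$, so $g(\mathrm{top}(A))=g(A)$. A lookup therefore replaces $A$ by $\mathrm{top}(A)$ until it reaches an undominated state. That state is the answer, and it is reached in fewer than $n$ steps. □

**Theorem 3.** *For every score and every $2\le K\le2^{n/2}$ there is a cache of width $K$ and size $O(M(\log K)/K)$ bits. It produces its list in time $(nK)^{O(\log\log nK)}$.*

*Proof.* Build the anchored cache with parameter $nK$, which takes $O(M/K)$ bits. Its last graph $H_J$ has degrees at most $nK$, and Down and Up supply its neighbour lists. Regard $H_J$ as a maximum instance. The queries are the upper ends that have a neighbour, and the elements are the lower ends, ordered by rank.

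By the proof of theorem 1, $\mathrm{Best}(A)$ is either $\mathrm{top}(A)$ or the one stored answer that the anchored cache lists. Apply lemma 3 with list size $K-1$, and add that stored answer to the list. □

By theorem 2, the oracles of all $n$ variables always fit in $O(2^n)$ words, the same order as the lattice of OptOrd. Given the $M$ scores, each of our caches can be built in expected time $M(nK)^{O(1)}$ by forming the graphs explicitly. Lookups are deterministic and always correct.

## 5 Lower Bounds

### 5.1 One Variable

Our anchors depend on the scores. A simpler design would fix some families of parent sets in advance and store the best member of each. For each $A$ it would fix a list of stored families and individually evaluated sets, whose union is the collection of all subsets of $A$. Call such a cache *oblivious*.

**Theorem 4.**

*(a) Let $6(K+1)\le M$. Suppose a cache of $s$ bits, with a deterministic lookup that adaptively evaluates at most $K$ scores, is correct for every score. Then $s\ge M/(12(K+1))$.*

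*(b) Let $K=2^{t+1}\le M$, with $t\ge0$ an integer. An oblivious cache with at most $M/K$ families evaluates at least $\binom{n-1}{t}/K$ scores on some lookup.*

*Proof.* See appendix B. □

Part (a) shows that the size in theorem 2 is optimal up to a constant, and the size in theorem 3 up to a factor $O(\log K)$. By part (b), an oblivious cache that saves a fixed factor $K$ needs $\Omega(n^{\log K-1})$ evaluations. The anchored cache saves the same factor with $O(K)$ evaluations and $O(n^2)$ time.

### 5.2 All Variables

For an arbitrary decomposable score the $n$ oracles are unrelated. Any family of states containing $\emptyset$ can be the undominated family: give each member $P$ the score $|P|$, and give the other states $-1$. The $n$ oracles therefore need at least $n(M-1)$ bits in the worst case, about $n/2$ bits per subset of $V$.

BDeu and BIC have more structure. They are *difference scores*, meaning that for a single set function $\phi$,

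$$\mathrm{NodeScore}(x|P)=\phi(P\cup\{x\})-\phi(P).\tag{1}$$

The *joint oracle* of a score is the table of answers for all $x$ and all $A\subseteq V-\{x\}$.

**Theorem 5.** *Difference scores on $n$ variables have at most $(2e(n+1))^{2^n}$ joint oracles. BDeu on binary data already has at least $(n/8)^{2^n}$.*

*Proof.* See appendix B. □

Thus $\log n+O(1)$ bits per subset of $V$ are necessary and sufficient for BDeu, however many records there are and however precisely the scores are computed.

### 5.3 Discussion

Theorem 5 is a count, and we have no fast decoder for its encoding. Fast lookups are possible if one stores $\phi$, which takes one number per subset of $V$. Any node score then costs one subtraction. Theorem 1 with $K=n^3$ supplies all $n$ oracles with $o(2^n)$ further bits and lookup time $n^{O(\log\log n)}$.

Our size bounds concern the finished cache. Construction still needs every node score and more working memory. We have not implemented the caches, and the constants in section 4 are large. We do not know whether the time in theorem 1 can be made polynomial in both $n$ and $K$, or whether the factor $\log K$ in theorem 3 is necessary.

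## 6 Related Work

Dynamic programming for structure discovery is due to Ott et al. (2004), Koivisto and Sood (2004), and Singh and Moore (2005). P-caches go back to Moore and Wong (2003). Silander and Myllymäki (2006) tabulate the oracle in full. Keeping only one removable variable per state would reduce their table to $O(M\log n)$ bits, and theorem 2 removes the remaining logarithm. Teyssier and Koller (2005) and Yuan and Malone (2012) search lists of undominated sets, the latter with bit vectors.

Score bounds (de Campos & Ji, 2011; Correia et al., 2020) avoid evaluating some dominated sets, but do not reduce the number of undominated ones. Other work saves memory by discarding layers of the lattice (Malone et al., 2011; Huang & Suzuki, 2024) or by solving restricted subproblems (Parviainen & Koivisto, 2013). Those methods do not retain an oracle for arbitrary lookups.

A lookup is a weighted *subset query*. Tradeoffs for subset queries have been studied by Rivest (1976), Charikar et al. (2002) and Goldstein et al. (2017). Corollary 1 applies to any weighted family of sets. We know of no earlier linear-space structure that searches an arbitrary family of density $1/K$ in time $f(K)\,n^{O(1)}$, with the exponent independent of $K$.

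Several of our tools are borrowed. The scan in lemma 1 is the greedy covering idea behind graph containers (Kleitman & Winston, 1982). Larsen and Williams (2017) and Chakraborty et al. (2018) use the same idea for Boolean matrix-vector products, in a model where computation is free. Used once on the whole lattice, it would bound the number of score evaluations but leave an exponential search. Section 3 removes that search by alternating the scan with squaring. Alternating squaring with degree reduction is familiar from Reingold (2008), whose degree reduction is quite different.

Maximum instances are instances of the *set maxima* problem. Fredman's count of their solutions, reported by Graham et al. (1980), already implies that $2M$ bits determine one oracle, but it gives no fast way to decode an answer. Our upper bound in theorem 5 adapts that count. Goddard et al. (1993) use random sampling to solve set maxima and local sorting with few comparisons, and their work suggested lemma 5 below. Tradeoffs between index size and probes are known for range queries in one and two dimensions (Brodal et al., 2012). The encoding argument for theorem 4(a) is of the kind used by Chakraborty et al. (2018).

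## 7 Conclusions

A small, searchable cache of best parent sets exists for every score, whether or not pruning succeeds. This paper (i) stores the oracle in a constant number of bits per parent set with polynomial-time lookups, (ii) determines the tradeoff between cache size and score evaluations up to a logarithmic factor, (iii) makes dense pruned caches quickly searchable in linear space, and (iv) determines the worst-case information content of the BDeu oracles up to a constant number of bits per subset of the variables.

## A BDeu Scoring

Suppose the variables in $S$ have $q$ joint assignments, and $N_j$ records match the $j$th. With equivalent sample size 1, the logarithm of the BDeu node score has the form (1), with

$$\phi(S)=\sum_{j=1}^{q}\ln\frac{\Gamma(1/q+N_j)}{\Gamma(1/q)}.$$

**Lemma 4.** *Let $\phi^*$ be any real function on the subsets of $V$. There are $\delta>0$ and binary data sets with $N$ records on which, as $N\to\infty$, BDeu satisfies*

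$$\mathrm{NodeScore}(x|P)=-N\ln2+\tfrac{\delta}{2}\big(\phi^*(P\cup\{x\})-\phi^*(P)\big)\ln N+O(1)$$

*for all $x$ and $P$. The implied constant depends on $n$ and $\phi^*$.*

*Proof.* By Möbius inversion write $\phi^*(S)-\phi^*(\emptyset)=\sum_{\emptyset\ne T\subseteq S}w_T$. Choose $\delta>0$ with $\delta|w_T|\le1$ for all $T$, and let

$$\varepsilon_T=\sqrt{(1+\delta w_T)(\ln N)/N}.$$

For $v\in\{-1,1\}^V$ put $\chi_T(v)=\prod_{y\in T}v_y$. Include $N2^{-n}\big(1+\sum_{T\neq\emptyset}\varepsilon_T\chi_T(v)\big)$ copies of the record $v$, rounded up or down so that the total is $N$. These counts are positive for large $N$.

Fix $S$ and let $q=2^{|S|}$. Its marginal counts are $N_j=(N/q)(1+\eta_j)$, where

$$\eta_j=\sum_{\emptyset\ne T\subseteq S}\varepsilon_T\chi_T(j)+O(1/N),\qquad\sum_j\eta_j=0.$$

Stirling's formula gives

$$\phi(S)=\sum_jN_j\ln N_j-N+(1-q/2)\ln N+O(1).$$

Now use $(1+\eta)\ln(1+\eta)=\eta+\eta^2/2+O(|\eta|^3)$ and the orthogonality of the $\chi_T$:

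$$\sum_jN_j\ln N_j=N\ln\frac Nq+\frac{\ln N}{2}\Big(q-1+\delta\sum_{\emptyset\ne T\subseteq S}w_T\Big)+o(1).$$

The terms in $q\ln N$ cancel. Apart from terms that do not depend on $S$, we are left with $\phi(S)=-N|S|\ln2+\frac\delta2\phi^*(S)\ln N+O(1)$. Substituting into (1) completes the proof. □

Hence every strict preference between two parent sets under $\phi^*$ also holds under BDeu for large $N$. In particular, $\phi^*(S)=|S|^2$ yields data on which no parent set can be pruned from any P-cache.

## B Proofs

Through the proof of lemma 3, the symbols $\Delta$ and $K$ denote the parameters of that lemma.

**Fact 1.** *Suppose at most $z\le M$ states carry bit strings, of total length $L\le2^{O(n)}$. They can be stored in a dictionary of $O(L+z\log(4M/z))$ bits, plus an overhead of $O(M/(n\Delta)+n)$ bits. In $\Delta^{O(1)}$ time one can test whether a state is present and locate its string.*

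*Proof.* Cut the states, in order of name, into blocks of $n^2\Delta$, and keep an $O(n)$-bit pointer to each block. A block begins with the number of states present. For each of them it records the gap from the previous one, or from the start of the block, and the length of its string. The strings follow. Write these integers in a prefix code of logarithmic length. The gaps sum to at most $M$, so by concavity they take $O(z\log(4M/z))$ bits. A search scans the header of one block. □

We will use $O(\log\log\Delta\cdot\log\log n)=O(n)$ dictionaries. Their total overhead is $O(M/\Delta+n^2)=O(M/K)$, and we omit it below.

**Lemma 5.** *In a graph with degrees at most $D\ge2$, let $Z_0$ be a linearly ordered set of at most $z\le M$ vertices, named by distinct states. There is a table of $O(z\log D+z\log(4M/z))$ bits that decides the order of any two members of $Z_0$ at distance at most 4. A comparison uses $(\log n\cdot\log D)^{O(1)}$ neighbour lists and dictionary accesses.*

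*Proof.* Let $\Gamma_0$ be the set of ordered pairs of distinct members of $Z_0$ at distance at most 4. Put $r_0=1$ and $r_{i+1}=64r_i^{3/2}$. We construct sets $Z_i$ with $|Z_i|\le z/r_i$, and sets $\Gamma_i$ of ordered pairs from $Z_i$, each pair joined by a walk of length at most $4^{i+1}$. Round $i$ reduces the question "is $u<v$?" for $(u,v)\in\Gamma_i$ to at most one such question in $\Gamma_{i+1}$.

*One round.* Let $b=192\sqrt{r_i}$. Put each member of $Z_i$ into $Z_{i+1}$ independently with probability $1/b$. Define:

- $\mathrm{hi}(u)$, the least $v\in Z_{i+1}$ with $v>u$ and $(u,v)\in\Gamma_i$, or $+\infty$ if there is none;
- $E(u)$, the set of $v$ with $(u,v)\in\Gamma_i$ and $u<v<\mathrm{hi}(u)$;
- $\mathrm{lo}(v)$, the greatest $\mathrm{hi}(u')\le v$ over pairs $(u',v)\in\Gamma_i$, or $-\infty$ if there is none.

For $(u,v)\in\Gamma_i$ we claim

$$u<v\iff v\in E(u)\ \text{ or }\ \mathrm{hi}(u)\le\mathrm{lo}(v).\tag{2}$$

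If $u<v$ and $v\notin E(u)$, then $\mathrm{hi}(u)\le v$, and so $\mathrm{hi}(u)\le\mathrm{lo}(v)$. Conversely, the members of $E(u)$ exceed $u$, and the second condition gives $u<\mathrm{hi}(u)\le\mathrm{lo}(v)\le v$.

Let $\Gamma_{i+1}$ consist of the pairs $(\mathrm{hi}(u),\mathrm{lo}(v))$, for $(u,v)\in\Gamma_i$, whose members are finite and distinct. The remaining cases of (2) need no further comparison. Each new pair is joined through $u$, $v$ and some $u'$ by four walks of length at most $4^{i+1}$. Also $|\Gamma_{i+1}|\le|\Gamma_i|$.

The size of $E(u)$ is at most the number of failures before a first success in trials with success probability $1/b$. Its mean is therefore at most $b$. By Markov's inequality, with probability at least $1/3$ we have both

$$|Z_{i+1}|\le3|Z_i|/b\le z/r_{i+1}\qquad\text{and}\qquad\sum_u|E(u)|\le3b|Z_i|.$$

Fix such an outcome.

*Space.* At each $u\in Z_i$ store $\mathrm{hi}(u)$, $\mathrm{lo}(u)$ and the members of $E(u)$, the last sorted by name. Each of these vertices is written as a walk from $u$, that is, as a sequence of positions in neighbour lists. Padded to a common length, each code has $O(4^i\log D)$ bits. Since $r_i\ge64^i$, the codes of round $i$ take

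$$O\big(b\,|Z_i|\,4^i\log D\big)=O\big(z\,4^ir_i^{-1/2}\log D\big)=O\big(z\,2^{-i}\log D\big)$$

bits. Stop at the first $i$ with $r_i\ge n$, which is $O(\log\log n)$. For each remaining vertex store its position in the order, using $n|Z_i|\le z$ bits in all. The dictionaries of fact 1 add $\sum_iO\big((z/r_i)\log(4Mr_i/z)\big)=O(z\log(4M/z))$ bits.

*Time.* Decoding a walk takes $O(4^i)$ neighbour lists. Binary search in $E(u)$ decodes $O(4^i\log D)$ walks, because its members have distinct codes of that length. In every round $4^i=(\log n)^{O(1)}$. □

**Lemma 6.** *Consider a maximum instance with at most $2M$ elements and degrees at most $D\ge2$, and let $k\ge1$. There is a table of $O((M/k)\log(kD))$ bits from which any query can select at most $k+1$ neighbours, including its top element. This takes $(D\log n)^{O(1)}$ neighbour lists and dictionary accesses.*

*Proof.* Order the queries by increasing top element, and then by name. Run the scan of section 3.1, which gives at most $2M/k$ anchors. At each anchor store the position of its top element in its neighbour list, and call that element *marked*. Store comparisons between anchors by lemma 5. The total size is as claimed.

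A query $A$ selects its shortlist and its highest marked neighbour, if it has one. Suppose $e=\mathrm{top}(A)$ is not shortlisted. By lemma 1, $Z=\mathrm{first}(e)$ is no later than $A$, so $\mathrm{top}(Z)\le e$. As $e$ is adjacent to $Z$, we get $\mathrm{top}(Z)=e$. Thus $e$ is marked, and it is selected.

To compute the selection, inspect the anchors at distance at most 2 from $A$. Any two of them are within distance 4, so they can be compared. Their order determines $\mathrm{first}$ on the neighbours of $A$, and hence the shortlist. Their stored positions identify the marked neighbours. Two distinct marked elements are ordered in the same way as anchors that mark them. □

**Proof of lemma 3.** We shrink the degrees in stages, starting from the bound $D_0=\Delta$. While $D_j>\max(2^{10},K^5)$, apply lemma 6 with $k_j=\lfloor D_j^{1/5}\rfloor$ and keep only the selected edges. Put

$$D_{j+1}=k_j(k_j+1)\le2D_j^{2/5}\le\sqrt{D_j}.$$

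Queries now have degree at most $k_j+1$, but elements may still have large degree. For each element, sort its remaining neighbours by name and cut them into groups of $D_{j+1}$, the last possibly smaller. Give each group its own copy of the element, named by the element and the group number. The copies take the place of the original in the order.

The result is a maximum instance with degrees at most $D_{j+1}$, in which the top element of each query is a copy of its former top element. A neighbour list in the new instance can be computed from the selections of $O(D_j^2)$ queries in the old one.

At most $M(k_j+1)$ edges were kept, so the stage adds at most $M/k_j$ elements. For consecutive stages $k_j\ge k_{j+1}^2$, and every $k_j$ is at least $\max(4,K)$. Hence $\sum_j1/k_j<1$, and there are never more than $2M$ elements. For the same reason the tables take a total of

$$\sum_jO\big(M(\log k_j)/k_j\big)=O\big(M\log(2K)/K\big)$$

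bits.

When the stages end, the degrees are at most $\max(2^{10},K^5)$. If $K=1$, store the position of each query's top element in 10 bits. Otherwise apply lemma 6 once more, with $k=K-1$. Either step stays within the space bound. Each listed copy is reported as its original element.

There are $O(\log\log\Delta)$ stages, and stage $j$ multiplies the cost of a neighbour list by $(D_j\log n)^{O(1)}$. We have $\prod_jD_j\le\Delta^2$. Since $n\le\Delta$, we also have $(\log n)^{O(\log\log\Delta)}=\Delta^{o(1)}$. The total is $\Delta^{O(1)}$ original neighbour lists and $\Delta^{O(1)}$ further time. □

**Proof of theorem 4.** (a) Choose $L\subseteq V-\{x\}$ with $6(K+1)\le2^{|L|}<12(K+1)$. There are $h=M/2^{|L|}$ states disjoint from $L$. Let $\tau$ map each such state $Y$ to a subset of $L$. For $T\subseteq L$, give $Y\cup T$ the score $2|Y|+1$ if $T=\tau(Y)$, and $2|Y|$ otherwise. Then $\mathrm{Best}(Y\cup L)=Y\cup\tau(Y)$.

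Run these $h$ lookups in a fixed order, and evaluate the answer after each one. Whenever a parent set is evaluated for the first time, record the parity of its score. The resulting string has exactly $h$ ones, and we pad it with zeros to length $h(K+1)$. The cache and the string allow all the lookups to be replayed, so together they determine $\tau$. Hence

$$2^{|L|h}\le2^s\binom{h(K+1)}{h}\le2^s\big(e(K+1)\big)^h.$$

Since $6/e>2$, this gives $s\ge h\ge M/(12(K+1))$.

(b) Consider the intervals $\{C:B\subseteq C\subseteq A\}$ with $B\subseteq A$ and $|A-B|=t$. There are $\binom{n-1}{t}M/2^t$ of them, and each state lies in exactly $\binom{n-1}{t}$.

If the lookup for $A$ accounts for $B$ through a stored family, then the union of that family's members lies in the interval from $B$ to $A$. With at most $M/2^{t+1}$ families, at most half of the intervals contain such a union. In each of the others, the lookup for $A$ must evaluate $B$. Averaging over the $M$ lookups gives the bound. □

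**Proof of theorem 5.** *Upper bound.* Let $c(x,A)$ be the joint oracle of a difference score $\phi$. Let $\mathbf 1_S$ be the unit vector of $\mathbb R^{2^n}$ indexed by $S$, and put

$$v(c)=\sum_{x,A}\big(\mathbf 1_{c(x,A)\cup\{x\}}-\mathbf 1_{c(x,A)}\big).$$

The inner product $\langle\phi,v(c)\rangle$ is the sum of the scores of all the answers.

Suppose the joint oracle $c'$ of $\phi'$ has $v(c')=v(c)$. Under $\phi$, no answer of $c'$ beats the corresponding answer of $c$, yet the sums agree. So every answer of $c'$ is optimal under $\phi$. Likewise every answer of $c$ is optimal under $\phi'$. Both oracles break ties by the same rule, so $c=c'$.

It remains to count the vectors. With $d=2^n$, each $v(c)$ is an integer vector of dimension $d$ and $\ell_1$ norm at most $nd$. There are at most $2^d\binom{nd+d}{d}\le(2e(n+1))^d$ of these.

*Lower bound.* Match the variables into $p=\lfloor n/2\rfloor$ disjoint pairs, and let $h(S)$ count the matched pairs contained in $S$. Choose real numbers $\psi(S)$ in order of increasing $|S|$, keeping them linearly independent over the rationals. Each matched pair $\{y,y'\}\subseteq S$ defines a threshold

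$$\psi(S-\{y\})+\psi(S-\{y'\})-\psi(S-\{y,y'\}).\tag{3}$$

By independence these $h(S)$ thresholds are distinct, and $\psi(S)$ can be placed in any of the $h(S)+1$ open intervals they determine. We obtain at least $\prod_S(h(S)+1)$ different patterns of comparisons between the values $\psi(S)$ and their thresholds.

Given $\psi$, let $\phi^*(S)=\psi(S)+C\,u(S)$. Here $u(S)$ counts the two-element subsets of $S$ that are not matched pairs, and $C>4\max|\psi|$. A variable $y$ with partner $y'$ has

$$\mathrm{NodeScore}(y|P)=C\,|P-\{y'\}|+\psi(P\cup\{y\})-\psi(P).$$

Its best parent set within $A$ is therefore $A$ or $A-\{y'\}$. If $y'\in A$ and $S=A\cup\{y\}$, then $A$ wins exactly when $\psi(S)$ exceeds (3). An unmatched variable always takes all of $A$. Every maximizer is unique, and the joint oracle determines the pattern of comparisons. By lemma 4, each of these joint oracles arises from BDeu on binary data.

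For uniformly random $S$, the count $h(S)$ is binomial with parameters $p$ and $1/4$. Thus

$$\mathbb E\,\frac1{h(S)+1}=\frac{4\big(1-(3/4)^{p+1}\big)}{p+1}\le\frac8n.$$

The geometric mean is at least the harmonic mean, so $\prod_S(h(S)+1)\ge(n/8)^{2^n}$. □
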